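\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}

\begin{document}

\title{Sharp limits for Moreau's decomposition with non-Euclidean norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
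Let $P$ be the metric projection onto a closed convex cone with respect to a smooth, strictly convex norm $\varphi$ on $\R^n$, $n\ge3$. A.~B.~N\'emeth and S.~Z.~N\'emeth asked when the retraction $I-P$ resembles the projection onto a polar cone. We find the exact modulus of continuity of the Hessian of $\varphi^2$ which guarantees that $I-P$ is a generalized projection for some nontrivial cone, that is, a cone other than $\{0\}$, $\R^n$, a hyperplane or a half-space. If the Hessian is Lipschitz on the unit sphere, then such cones exist, and the second projection is generated by an asymmetric norm. For every weaker modulus we construct a norm, arbitrarily close to the Euclidean one, for which the range of $I-P$ is nonconvex for every nontrivial cone. We also show that smoothness does not allow one to use the same norm for both projections. For an open and dense set of $C^\infty$ norms with positive definite Hessian of $\varphi^2$, two metric projections onto closed convex sets add up to the identity only if one of them is zero.
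\end{abstract}

\section{Introduction}

In Euclidean space, nearest points and polarity are tied together by Moreau's decomposition theorem \cite{Moreau}: the projections onto a closed convex cone $\cK$ and onto its polar cone add up to the identity. The theorem contains two statements about the mapping $I-P_\cK$. It is idempotent, and it is again a nearest-point mapping.

The first statement does not depend on the Euclidean norm. It holds for the generalized projections $P^\varphi_\cK$ of Ferreira and N\'emeth \cite{FN}, in which displacement is measured by a strongly quasiconvex function $\varphi$; see \cite{NNker}. Extending a theorem of Soltan \cite{Soltan}, N\'emeth and N\'emeth \cite{NN} proved that for differentiable $\varphi$ this idempotence characterizes the cones among the closed convex sets. They asked when $I-P^\varphi_\cK$ has a geometric description similar to that of the projection onto a polar cone. We study the most direct form of this question. Given a norm $\varphi$, are there closed convex sets $\cC,\cD$ and a strongly quasiconvex function $\psi$ such that
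\begin{equation}\label{dec}
P^\varphi_\cC+P^\psi_\cD=I\,?
\end{equation}
One can always take for $\cC$ the cone $\{0\}$, the whole space, a hyperplane or a half-space. We call these cones trivial.

Identity \eqref{dec} requires the range of $I-P_\cC^\varphi$ to be convex, and the closest earlier work concerns this condition. Khan, Kong and Li \cite{KKL} found a cone for which it fails. It holds for certain power cones and weighted $\ell_p$ norms \cite{NNker}. A.~B.~N\'emeth \cite{Npolar,Nrev} proved that, in a uniformly convex and uniformly smooth space of dimension at least three, it holds for all cones only if the norm comes from an inner product. Thus each non-Euclidean norm has some cone without a decomposition. This leaves open whether a norm must have some nontrivial cone with one. For subspaces there is a result of Bosznay and Garay \cite{BG}: for $n\ge3$, a generic norm on $\R^n$ has no linear projection of norm one with rank between $2$ and $n-1$. The Banach space decompositions of Alber \cite{Alber} and of Combettes and Reyes \cite{CR} are of a different kind, since their second summand is obtained from a Bregman-type projection in the dual space.

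We prove three results for strictly convex norms on $\R^n$, $n\ge3$. If the Hessian of $\varphi^2$ is Lipschitz on the unit sphere, then \eqref{dec} has nontrivial solutions, with an explicit asymmetric norm $\psi$ (Theorem \ref{exist}). This regularity cannot be lowered at all. For every modulus of continuity weaker than the Lipschitz one, there is a norm whose square has a Hessian with that modulus and for which \eqref{dec} has only trivial solutions, whatever $\psi$ is (Theorem \ref{rough}). Nor can the second function be dispensed with. For a generic $C^\infty$ norm with positive definite Hessian of $\varphi^2$, identity \eqref{dec} with $\psi=\varphi$ forces one of the projections to vanish (Theorem \ref{generic} and Corollary \ref{opendense}).

The convexity step in Theorem \ref{exist} is in the spirit of Polyak's principle \cite{Polyak} that $C^{1,1}$ diffeomorphisms map small balls onto convex sets. That principle produces convex ranges, but it does not produce $\psi$. The example in Theorem \ref{rough} is a lacunary series of Weierstrass type, and Theorem \ref{generic} uses the standard method of parametric transversality \cite{Hirsch}. We first fix the terminology and establish a few properties of $I-P^\varphi_\cK$.

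\section{Terminology}

We write $\lng\cdot,\cdot\rng$, $|\cdot|$ and $S$ for the Euclidean inner product, norm and unit sphere of $\R^n$, and $\|\cdot\|$ for operator norms. Convex sets are nonempty, and hyperplanes and boundaries of half-spaces pass through $0$. The \emph{polar cone} of a closed convex cone $\cK$ is
\[
\cK^\circ=\{x:\lng x,y\rng\le0\text{ for all }y\in\cK\}.
\]
The cone $\cK$ is \emph{pointed} if it contains no line. It is \emph{trivial} if it is $\{0\}$, $\R^n$, a hyperplane or a closed half-space.

A \emph{distance function} is a continuous function $\psi:\R^n\to[0,\infty)$ with $\psi(0)=0$ which is \emph{strongly quasiconvex} in the sense of \cite{NN}:
\[
\psi(tx+(1-t)y)<\max\{\psi(x),\psi(y)\}\qquad(x\ne y,\ 0<t<1).
\]
For a closed convex set $\cC$, we denote by $P^\psi_\cC x$ the minimizer of $\psi(x-y)$ over $y\in\cC$. It is unique, and use of this notation includes the assumption that it exists for all $x$. The mapping $P^\psi_\cC$ is idempotent and has range $\cC$.

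An \emph{asymmetric norm} is a sublinear function $\varphi$ which is positive outside $0$. We call it \emph{admissible} if it is differentiable outside $0$ and its unit ball is strictly convex. It is then a distance function, and all its projections exist. We put
\[
F=\tfrac12\varphi^2,\qquad J=\nabla F .
\]
The duality mapping $J$ is a positively homogeneous homeomorphism of $\R^n$, and it is odd if $\varphi$ is a norm. We have
\begin{equation}\label{dual}
\lng Jx,x\rng=\varphi(x)^2,\qquad \lng Jx,y\rng\le\varphi(x)\varphi(y).
\end{equation}
If $\varphi(x)=\varphi(y)=1$ and $x\neq y$, then the inequality is strict.

The optimality condition for the convex function $F$ says that a point $p\in\cC$ equals $P^\varphi_\cC x$ if and only if
\begin{equation}\label{vi}
\lng J(x-p),y-p\rng\le0\qquad\text{for all }y\in\cC .
\end{equation}
For a closed convex cone $\cK$ this becomes
\begin{equation}\label{crit}
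P^\varphi_\cK(p+u)=p\iff p\in\cK,\quad Ju\in\cK^\circ,\quad \lng Ju,p\rng=0;
\end{equation}
see \cite[Corollary 2 and Theorem 5]{FN}. The closed cone $\cK^\varphi=J^{-1}(\cK^\circ)$ is the \emph{$\varphi$-polar} of $\cK$.

Smoothness of a norm always refers to $\R^n\setminus\{0\}$. For a $C^2$ norm, $H(x)=D^2F(x)$ denotes the Hessian matrix of $F$. It is homogeneous of degree $0$, and
\[
H(x)x=Jx .
\]
The norm is \emph{regular} if $H(x)$ is positive definite for all $x\ne0$. Regular norms are admissible. Conversely, let $F$ be even, homogeneous of degree $2$, and $C^2$ with positive definite Hessian outside $0$. Then $F$ is positive outside $0$ and strictly convex on every line, so $\sqrt{2F}$ is a regular norm.

A \emph{modulus} is a continuous, strictly increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. As $t\downarrow0$, the ratio $\omega(t)/t$ either stays bounded or tends to infinity. A $C^2$ norm is \emph{of class $C^{2,\omega}$} if, for some constant $C$,
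\[
\|H(x)-H(y)\|\le C\,\omega(|x-y|)\qquad(x,y\in S).
\]
For $\omega(t)=t$ we write $C^{2,1}$.

\section{Moreau decompositions: definition and examples}

\begin{definition}
Let $\varphi$ be an admissible norm. A \emph{Moreau decomposition} for $\varphi$ is an identity \eqref{dec} in which $\cC,\cD$ are closed convex sets and $\psi$ is a distance function. It is \emph{trivial} if $\cC$ is a trivial cone.

If \eqref{dec} holds with $\psi=\varphi$ and neither $\cC$ nor $\cD$ is $\{0\}$, then $(\cC,\cD)$ is a \emph{Moreau pair} of $\varphi$.
\end{definition}

\begin{example}
By Moreau's theorem, $(\cK,\cK^\circ)$ is a Moreau pair of the Euclidean norm for each closed convex cone $\cK$ other than $\{0\}$ and $\R^n$.
\end{example}

\begin{example}
The nonnegative and nonpositive orthants form a Moreau pair of every $\ell_q$ norm, $1<q<\infty$, because both projections are computed coordinatewise.
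\end{example}

\begin{example}\label{extriv}
Every trivial cone occurs in a Moreau decomposition for every admissible norm. This is clear for $\{0\}$ and $\R^n$. Any hyperplane is of the form $Y=(Je)^\perp$ with $e\ne0$. Let $x=y+se$ with $y\in Y$. By \eqref{crit}, the vector $x-P^\varphi_\cK x$ equals $se$ if $\cK=Y$, and equals $\max\{s,0\}e$ if $\cK=\{z:\lng Je,z\rng\le0\}$. These are the projections of $x$ onto $\R e$ and $\R_+e$ for any inner product which makes $e$ orthogonal to $Y$.
\end{example}

\section{Properties of the complementary retraction}

The first proposition is due to N\'emeth and N\'emeth; see \cite{NNker} and \cite[Theorem 4]{NN}. We recall their argument in the case that we need.

\begin{proposition}\label{known}
Let $\varphi$ be an admissible norm.
\begin{enumerate}[(i)]
\item For a closed convex cone $\cK$, both the range of $I-P^\varphi_\cK$ and the zero set of $P^\varphi_\cK$ equal $\cK^\varphi$.
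\item In every Moreau decomposition for $\varphi$, the set $\cC$ is a cone and $\cD=\cC^\varphi$. In particular, $\cC^\varphi$ is convex.
\end{enumerate}
\end{proposition}

\begin{proof}
Item (i) follows from \eqref{crit}. For (ii), put $P=P^\varphi_\cC$. Since $I-P$ is idempotent, $P(x-Px)=0$ for all $x$, and in particular $0\in\cC$. Condition \eqref{vi} at the point $x-Px$ gives $\lng J(x-Px),y\rng\le0$ for $y\in\cC$. The same condition at $x$, with $y=0$, gives $\lng J(x-Px),Px\rng\ge0$. By \eqref{crit}, $P$ is also the projection onto the closed convex cone generated by $\cC$. Hence $\cC$ is that cone, and (i) gives $\cD=\cC^\varphi$.
\end{proof}

\begin{proposition}\label{prop}
Let $\varphi$ be a regular norm on $\R^n$, $n\ge3$, and let $\cK$ be a closed convex cone other than $\{0\}$ and $\R^n$. Put
\[
P=P^\varphi_\cK,\qquad R=I-P,\qquad \cU=\{x:Px\ne0,\ Rx\ne0\}.
\]
\begin{enumerate}[(i)]
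\item The mappings $P$ and $R$ are Lipschitz, and $\cU$ is open and nonempty.
\item If $x\in\cU$, then $p=Px$ and $u=Rx$ are linearly independent, and $P(sp+tu)=sp$ for all $s,t>0$.
\item If $P$ is differentiable at $x\in\cU$, then the matrix $H(Rx)DP(x)$ is symmetric.
\item If $x\mapsto Rx/|Rx|$ is locally constant on $\cU$, then $\cK$ is trivial.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $m,M>0$ with $mI\le H\le MI$. Adding two instances of \eqref{vi} gives $\lng JRx-JRy,Px-Py\rng\ge0$. Therefore
\[
m|Rx-Ry|^2\le\lng JRx-JRy,x-y\rng\le M|Rx-Ry|\,|x-y|,
\]
so $R$ and $P$ are Lipschitz and $\cU$ is open. If $\cU$ were empty, then the connected set $\R^n\setminus\{0\}$ would be the disjoint union of its nonempty, relatively closed subsets $\cK\setminus\{0\}$ and $\cK^\varphi\setminus\{0\}$.

(ii) Independence follows from $p\neq 0$ and $\lng Ju,p\rng=0<\lng Ju,u\rng$. The formula follows from \eqref{crit}.

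(iii) The function $d(y)=\min_{q\in\cK}F(y-q)$ is convex, and $d(z)\le F(z-Py)$ with equality at $z=y$. Hence $d$ is differentiable and $\nabla d=J\circ R$. It is therefore twice differentiable at $x$, so its Hessian $H(Rx)(I-DP(x))$ is symmetric. The claim follows because $H(Rx)$ is symmetric too.

(iv) Fix $x_0\in\cU$, and put $e=Rx_0$ and $Y=(Je)^\perp$. The set $G=(\cK\cap Y)\setminus\{0\}$ contains $Px_0$ and is closed in $Y\setminus\{0\}$. We show that it is also open there.

Let $p\in G$. By \eqref{crit}, $P(p+e)=p$, so $p+e\in\cU$ and $R(p+e)=e$. For $y\in Y$ near $p$, the hypothesis gives $R(y+e)=se$ with $s>0$. Then
\[
0=\lng Je,P(y+e)\rng=\lng Je,y+(1-s)e\rng=(1-s)\varphi(e)^2 .
\]
Thus $s=1$ and $y=P(y+e)\in\cK$.

Since $n\ge3$, the set $Y\setminus\{0\}$ is connected. Hence $Y\subseteq\cK$, and a closed convex cone which contains a hyperplane is trivial.
\end{proof}

\section{The smoothness needed for a Moreau decomposition}

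\subsection{Norms with a Lipschitz Hessian}

For every $C^2$ norm there is a point $e$ with $\varphi(e)=1$ at which $H(e)$ is positive definite. Indeed, let $e$ minimize $F(x)/|x|^2$, with minimum value $\kappa>0$. The function $F-\kappa|\cdot|^2$ has a minimum at $e$, so $H(e)\ge2\kappa I$. The next theorem therefore applies to every admissible norm of class $C^{2,1}$.

\begin{theorem}\label{exist}
Let $\varphi$ be an admissible norm of class $C^{2,1}$ on $\R^n$, $n\ge2$. Suppose that $\varphi(e)=1$ and that $H(e)$ is positive definite. For $a\in\R^n$ with $\varphi(a)>1$, put
\[
\cK=\{s(b-a):s\ge0,\ \varphi(b)\le1\},\qquad
\cW=\{y:F(y)+\tfrac12\le\lng Jy,a\rng\},\qquad \cL=\R_+\cW .
\]
If $a$ is close enough to $e$, then $\cK$ and $\cL$ are pointed closed convex cones with nonempty interior, the Minkowski functional $\psi$ of $\cW-a$ is an admissible asymmetric norm, and
\[
P^\varphi_\cK+P^\psi_\cL=I .
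\]
In particular, $\varphi$ has nontrivial Moreau decompositions.
\end{theorem}

\begin{proof}
\textbf{The function $\psi$:}
Consider the Bregman distance
\[
g(y)=F(a)-F(y)-\lng Jy,a-y\rng=F(a)+F(y)-\lng Jy,a\rng .
\]
Then $\cW=\{g\le r\}$, where $r=F(a)-\frac12>0$. Moreover, $g(a)=0$ and
\[
\nabla g(y)=H(y)(y-a)\qquad(y\ne0).
\]
Choose $m,\Lambda,\delta>0$ with $2\delta<|e|$ and $\Lambda\delta\le m/2$, such that $H\ge mI$ and $H$ is $\Lambda$-Lipschitz on the ball $|y-e|\le2\delta$. Let $a$ be so close to $e$ that $|a-e|\le\delta$ and $r<m\delta^2/4$. For $y,z$ in the ball $\Omega=\{y:|y-a|\le\delta\}$ we have
\[
\nabla g(y)-\nabla g(z)=H(y)(y-z)+(H(y)-H(z))(z-a),
\]
and hence
\[
\lng\nabla g(y)-\nabla g(z),y-z\rng\ge\tfrac m2|y-z|^2 .
\]
So $g$ is strongly convex on $\Omega$, and $g\ge m\delta^2/4>r$ on $\partial\Omega$.

The function $g$ is nondecreasing along every half-line from $a$. Indeed, $f(s)=F(a+sh)$ is convex for each $h$, and
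\[
g(a+sh)=\int_0^s\bigl(f'(s)-f'(t)\bigr)\,dt .
\]
Thus $\cW$ lies in the interior of $\Omega$. It is a compact, strictly convex set with $a$ in its interior, and its boundary is the $C^1$ hypersurface $\{g=r\}$. Therefore $\psi$ is admissible. For $w\in\partial\cW$ and $t>0$, the gradient of $\psi$ at $t(w-a)$ is a positive multiple of $\nabla g(w)$.

\medskip
\textbf{The cones:}
Each of $\cK$ and $\cL$ is generated by a convex body which does not contain $0$. Hence both are closed, convex and pointed, with nonempty interior. By \eqref{dual},
\begin{equation}\label{polarK}
\cK^\varphi=\{y:\varphi(y)\le\lng Jy,a\rng\}.
\end{equation}
Now $\varphi\le F+\frac12$, with equality where $\varphi=1$. So $\cW$ is contained in $\cK^\varphi$ and contains every $y\in\cK^\varphi$ with $\varphi(y)=1$. Consequently $\cL=\cK^\varphi$.

\medskip
\textbf{The decomposition:}
Let $x\in\R^n$, $p=P^\varphi_\cK x$ and $u=x-p\in\cL$. We must show that $P^\psi_\cL x=u$, which is clear if $p=0$. Otherwise write $p=t(w-a)$ with $t>0$ and $w\in\partial\cW$, and put $\nu=t\nabla g(w)=H(w)p$. By \eqref{crit} applied to $\psi$, it suffices to prove that $\nu\in\cL^\circ$ and $\lng\nu,u\rng=0$.

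The vector $\nu$ is an outer normal of $\cW$ at $w$. Since $w\in\cK^\varphi$ and $p\in\cK$, we obtain
\[
\lng\nu,y\rng\le\lng\nu,w\rng=\lng p,Jw\rng\le0\qquad(y\in\cW).
\]
Hence $\nu\in\cL^\circ$.

For the orthogonality we may assume that $u\ne0$. Put $\hat u=u/\varphi(u)$, and write $p=s(b-a)$ with $s>0$ and $\varphi(b)\le1$. By \eqref{crit}, $\lng J\hat u,b\rng=\lng J\hat u,a\rng$. The left side is at most $1$ by \eqref{dual}, and the right side is at least $1$ by \eqref{polarK}. So both equal $1$, which gives $b=\hat u$ and $g(\hat u)=r$. The half-line from $a$ in the direction $p$ meets $\partial\cW$ only once, so $w=\hat u$. Finally,
\[
\lng\nu,u\rng=\lng p,H(u)u\rng=\lng p,Ju\rng=0 . \qedhere
\]
\end{proof}

\subsection{Norms with any weaker modulus}

We now show that the Lipschitz condition in Theorem \ref{exist} is the best possible.

\begin{theorem}\label{rough}
Let $n\ge3$ and $\eta>0$, and let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a regular norm $\varphi$ of class $C^{2,\omega}$ on $\R^n$, with $\|H(x)-I\|\le\eta$ for all $x\neq0$, such that $\cK^\varphi$ is nonconvex for every nontrivial closed convex cone $\cK$. Consequently, every Moreau decomposition for $\varphi$ is trivial.
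\end{theorem}

For $\omega(t)=t\log(1+1/t)$ this gives a single norm whose Hessian $H$ is H\"older continuous on $S$ with every exponent less than $1$.

\begin{proof}
\textbf{The construction:}
Let $(\xi_k)_{k\ge1}$ be a dense sequence in $S$. Choose numbers $\lambda_k$ such that
\begin{equation}\label{lam}
\lambda_1\ge2,\qquad\lambda_{k+1}\ge4^k\lambda_k,\qquad 2^kk!\,t\le\omega(t)\quad\text{for }0<t\le1/\lambda_k .
\end{equation}
Put $\mu_k=k!/\lambda_k$. Since $\mu_{k+1}/\mu_k\le(k+1)4^{-k}\le\frac12$, we have
\begin{equation}\label{sums}
\sum_k\mu_k\le1,\qquad\sum_{j>k}\mu_j=o(\mu_k),\qquad\frac1{\lambda_k}\sum_{j<k}j!=o(\mu_k).
\end{equation}
For $x\ne0$ and a small $\varepsilon>0$, define
\[
\theta_k(x)=\frac{\lng\xi_k,x\rng}{|x|},\qquad
f_k(x)=\frac{k!}{\lambda_k^3}|x|^2\cos(\lambda_k\theta_k(x)),\qquad
F(x)=\tfrac12|x|^2+\varepsilon\sum_{k=1}^\infty f_k(x),
\]
and let $F(0)=0$. This function is even and homogeneous of degree $2$.

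Below, $C$ denotes constants independent of $k$ and $\varepsilon$. On $S$ we have $\|D^if_k\|\le Ck!\,\lambda_k^{i-3}$ for $0\le i\le3$. Hence $F$ is $C^2$ outside $0$ and $\|H-I\|\le C\varepsilon$. We fix $\varepsilon$ so that this bound is at most $\min\{\eta,\frac12\}$. Then $\varphi=\sqrt{2F}$ is a regular norm.

The bounds for $i=2$ and $i=3$ give
\begin{equation}\label{incr}
\|D^2f_k(x)-D^2f_k(y)\|\le Ck!\min\{|x-y|,1/\lambda_k\}\qquad(x,y\in S).
\end{equation}
By \eqref{lam} and the monotonicity of $\omega$, the right side is at most $C2^{-k}\omega(|x-y|)$. Summing over $k$ shows that $\varphi$ is of class $C^{2,\omega}$.

\medskip
\textbf{The oscillation of the Hessian:}
Let $u\ne0$, and let $\xi\in S$ be orthogonal to $u$. Choose a subsequence of indices along which $\xi_k\to\xi$ and $\lambda_k\theta_k(u)$ converges modulo $2\pi$ to some $\gamma$. We claim that along this subsequence, whenever $h_k\to h$ in $\R^n$,
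\begin{equation}\label{blow}
\frac{H(u+h_k/\lambda_k)-H(u)}{\mu_k}\longrightarrow
\varepsilon\Bigl(\cos\gamma-\cos\Bigl(\gamma+\frac{\lng\xi,h\rng}{|u|}\Bigr)\Bigr)\xi\xi^\top .
\end{equation}
By homogeneity, \eqref{incr} and \eqref{sums}, the functions $f_j$ with $j\ne k$ together contribute $o(\mu_k)$ to the numerator. For the remaining term put
\[
\zeta_k(x)=|x|\nabla\theta_k(x)=\xi_k-\theta_k(x)\,x/|x| .
\]
Uniformly in $x\ne0$,
\[
\mu_k^{-1}D^2f_k(x)=-\cos(\lambda_k\theta_k(x))\,\zeta_k(x)\zeta_k(x)^\top+O(1/\lambda_k).
\]
Both $\zeta_k(u)$ and $\zeta_k(u+h_k/\lambda_k)$ tend to $\xi$. Taylor's formula gives
\[
\lambda_k\theta_k(u+h_k/\lambda_k)-\lambda_k\theta_k(u)=\frac{\lng\zeta_k(u),h_k\rng}{|u|}+O(1/\lambda_k)\longrightarrow\frac{\lng\xi,h\rng}{|u|}.
\]
This proves \eqref{blow}.

\medskip
\textbf{The polars:}
Let $\cK$ be a closed convex cone, other than $\{0\}$ and $\R^n$, such that $\cK^\varphi$ is convex. We use the notation of Proposition \ref{prop}.

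For $x\in\cU$, the function $y\mapsto\lng Jy,Px\rng$ is nonpositive on $\cK^\varphi$ and vanishes at $Rx$. Differentiating it along segments of the convex set $\cK^\varphi$, we get $\lng H(Rx)Px,y-Rx\rng\le0$ for all $y\in\cK^\varphi$. Adding two such inequalities gives
\begin{equation}\label{mono}
\lng H(Rx)Px-H(Rx')Px',\,Rx-Rx'\rng\ge0\qquad(x,x'\in\cU).
\end{equation}

Let $x(t)$ be an affinely parametrized open segment in $\cU$, and put $p(t)=Px(t)$ and $u(t)=Rx(t)$. These curves are Lipschitz. Let $t_0$ be a point where $w=u'(t_0)$ exists, and write $p=p(t_0)$ and $u=u(t_0)$. We show that $w\in\R u$.

Suppose not. Since also $p\notin\R u$, there is $\xi\in S$, orthogonal to $u$, with $\lng\xi,p\rng\ne0$ and $\lng\xi,w\rng\ne0$. Take the subsequence and the number $\gamma$ associated above with $u$ and $\xi$, and put $c=\lng\xi,w\rng/|u|\ne0$. For fixed $s\in\R$ and $t_k=t_0+s/\lambda_k$ we have
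\[
\lambda_k(u(t_k)-u)\to sw,\qquad p(t_k)-p=O(1/\lambda_k)=o(\mu_k).
\]
Hence \eqref{blow} yields
\[
\frac{H(u(t_k))p(t_k)-H(u)p}{\mu_k}\longrightarrow\varepsilon\bigl(\cos\gamma-\cos(\gamma+cs)\bigr)\lng\xi,p\rng\,\xi .
\]
Apply \eqref{mono} to $x(t_0+s/\lambda_k)$ and $x(t_0+s'/\lambda_k)$, multiply by $\lambda_k/\mu_k$, and pass to the limit. We obtain
\[
\lng\xi,p\rng\lng\xi,w\rng\,(s-s')\bigl(\cos(\gamma+cs)-\cos(\gamma+cs')\bigr)\le0\qquad\text{for all }s,s'\in\R .
\]
This says that the cosine is monotone on $\R$, which is false.

Thus $u'(t)\in\R u(t)$ almost everywhere. The locally Lipschitz curve $u(t)/|u(t)|$ has derivative zero almost everywhere, so it is constant. It follows that $Rx/|Rx|$ is locally constant on $\cU$, and $\cK$ is trivial by Proposition \ref{prop}(iv). The last assertion of the theorem follows from Proposition \ref{known}(ii).
\end{proof}

\begin{corollary}[\bf The smoothness threshold]\label{threshold}
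For $n\ge3$ and a modulus $\omega$, the following are equivalent:
\begin{enumerate}[(i)]
\item $\omega(t)=O(t)$ as $t\downarrow0$;
\item every admissible norm of class $C^{2,\omega}$ on $\R^n$ has a nontrivial Moreau decomposition;
\item for every admissible norm $\varphi$ of class $C^{2,\omega}$ on $\R^n$, some nontrivial closed convex cone has a convex $\varphi$-polar.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{exist} shows that (i) implies (ii). Proposition \ref{known}(ii) shows that (ii) implies (iii). Theorem \ref{rough} shows that (iii) fails when (i) does.
\end{proof}

\section{Smooth norms without Moreau pairs}

It remains to see whether a sufficiently smooth norm can serve for both projections. By Theorem \ref{exist}, such a norm has many cones with convex polars, so a different obstruction is needed. It comes from applying Proposition \ref{prop}(iii) to both projections at once.

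Let $\varphi_0$ be a regular $C^\infty$ norm on $\R^n$, and let $\cQ$ be the space of homogeneous polynomials of degree $2n+4$ on $\R^n$. Fix an open ball $\cO$ about $0$ in $\cQ$, so small that for every $Q\in\cO$ the formula
\[
\tfrac12\varphi_Q(x)^2=\tfrac12\varphi_0(x)^2+\frac{Q(x)}{|x|^{2n+2}}\qquad(x\ne0)
\]
defines a regular $C^\infty$ norm $\varphi_Q$.

\begin{theorem}\label{generic}
If $n\ge3$, then for Lebesgue almost every $Q\in\cO$ the norm $\varphi_Q$ has no Moreau pair.
\end{theorem}

\begin{proof}
We write $F,J,H$ for the objects associated with $\varphi_Q$. For nonzero $p,u$ put
\[
v=v(p,u)=H(p)^{-1}H(u)p,\qquad z=z(p,u)=H(p)^{-1}Ju .
\]
Define smooth functions by
\[
\Phi_0(p,u)=\lng Ju,p\rng,\qquad\Phi_{j+1}(p,u)=D_p\Phi_j(p,u)[v(p,u)],
\]
where $D_p$ is the derivative in the first variable. Let $\cM$ be the manifold of triples $(Q,p,u)\in\cO\times S\times S$ with $p\ne\pm u$. Its dimension is $N+2n-2$, where $N=\dim\cQ$.

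\medskip
\textbf{The equations satisfied by a Moreau pair:}
Let $(\cK,\cL)$ be a Moreau pair of $\varphi_Q$. By Proposition \ref{known}(ii), both sets are cones. Neither is $\{0\}$, and hence neither is $\R^n$. Thus Proposition \ref{prop} applies both to $P=P^{\varphi_Q}_\cK$ and to $R=I-P=P^{\varphi_Q}_\cL$, with the same set $\cU$. We claim that
\begin{equation}\label{allzero}
\Phi_j(Px,Rx)=0\qquad(x\in\cU,\ j\ge0).
\end{equation}

Suppose that $P$ is differentiable at $x\in\cU$, and put $A=DP(x)$, $p=Px$ and $u=Rx$. By Proposition \ref{prop}(iii), the matrices $H(u)A$ and $H(p)(I-A)$ are symmetric, and hence so is $H(p)A$. By Proposition \ref{prop}(ii), $Ap=p$. Therefore
\[
H(p)Av=A^\top H(p)v=A^\top H(u)p=H(u)Ap=H(u)p=H(p)v .
\]
This means that $DP(x)v=v$ and $DR(x)v=0$.

For $j=0$, identity \eqref{allzero} is part of \eqref{crit}. If it holds for some $j$, then differentiating it at $x$ in the direction $v$ gives $\Phi_{j+1}(Px,Rx)=0$. By Rademacher's theorem, the points of differentiability are dense in $\cU$. Continuity now gives \eqref{allzero} for $j+1$.

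\medskip
\textbf{The points where $v$ is not parallel to $p$:}
We have $\Phi_1=\lng Ju,H(p)^{-1}H(u)p\rng$, and so
\[
\Phi_2=-D^3F(p)[z,v,v]+\lng z,H(u)v\rng .
\]
By induction, for $j\ge2$,
\begin{equation}\label{top}
\Phi_j=-D^{j+1}F(p)[z,v,\dots,v]+\Psi_j ,
\end{equation}
where $\Psi_j$ depends only on $p$, $Ju$, $H(u)$ and the derivatives of $F$ at $p$ of order at most $j$.

Let $\cM_1$ be the open subset of $\cM$ on which $v\notin\R p$, and fix a point $(Q,p,u)\in\cM_1$. We also have $z\notin\R p$, since $z=tp$ would give $Ju=J(tp)$ and thus $u=tp$. Hence there are linear forms $\alpha,\beta$ with
\[
\alpha(p)=0,\quad\alpha(v)\ne0,\quad\alpha(z)\ne0,\qquad\beta(u)=0,\quad\beta(p)=1 .
\]
For $2\le j\le2n$, move $Q$ in the direction $\alpha^{j+1}\beta^{2n+3-j}\in\cQ$. The exponent of $\beta$ is at least $3$, so $Ju$ and $H(u)$ do not change. Neither do the derivatives of $F$ at $p$ of order at most $j$. By \eqref{top}, the functions $\Phi_i$ with $2\le i<j$ stay constant, while $\Phi_j$ changes at the rate
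\[
-(j+1)!\,\alpha(z)\alpha(v)^j\ne0 .
\]
Thus $(\Phi_2,\dots,\Phi_{2n}):\cM_1\to\R^{2n-1}$ is a submersion. Its zero set is empty or a manifold of dimension $N-1$. The image of this zero set under $(Q,p,u)\mapsto Q$ is therefore a null set $E_1\subseteq\cO$.

\medskip
\textbf{The remaining points:}
Put
\[
\Theta(p,u)=H(p)u-\frac{\lng H(p)u,u\rng}{\lng Ju,u\rng}\,Ju .
\]
This vector vanishes exactly when $H(p)u\in\R Ju$, that is, when $v(u,p)\in\R u$. Let $\cZ\subseteq\cM$ be the set on which
\[
\lng Jp,u\rng=\lng Ju,p\rng=0,\qquad\Theta(p,u)=\Theta(u,p)=0 .
\]
Fix $(Q_0,p_0,u_0)\in\cZ$, and let $\pi$ be the orthogonal projection onto $Y=\{p_0,u_0\}^\perp$. We show that the mapping
\begin{equation}\label{map}
(Q,p,u)\longmapsto\bigl(\lng Jp,u\rng,\ \lng Ju,p\rng,\ \pi\Theta(p,u),\ \pi\Theta(u,p)\bigr)\in\R^2\times Y^2
\end{equation}
is a submersion at this point. Choose linear forms with $\alpha(p_0)=\beta(u_0)=0$ and $\alpha(u_0)=\beta(p_0)=1$.

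For $y\in Y$, move $Q$ in the direction $\lng y,\cdot\rng\,\alpha\beta^{2n+2}$. This leaves $Jp_0$, $Ju_0$ and $H(u_0)$ unchanged, and changes $H(p_0)u_0$ at the rate $y$. So the third component of \eqref{map} changes at the rate $y$, and the others stay constant. Moving $Q$ in the direction $\alpha\beta^{2n+3}$ changes the first component at the rate $1$ and keeps the second constant. Interchanging $\alpha$ and $\beta$ gives the corresponding statements for the fourth and second components. Hence the derivative of \eqref{map} is surjective.

The target of \eqref{map} has dimension $2n-2$. So $\cZ$ is covered by countably many submanifolds of $\cM$ of dimension $N$. By Sard's theorem, every $Q$ outside a null set $E_2$ is a regular value of the projection of each of them to $\cO$. For such $Q$ there are at most countably many pairs $(p,u)$ with $(Q,p,u)\in\cZ$.

\medskip
\textbf{The conclusion:}
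Let $Q\in\cO\setminus(E_1\cup E_2)$, and suppose that $\varphi_Q$ has a Moreau pair $(\cK,\cL)$. For $x\in\cU$ put $p=Px/|Px|$ and $u=Rx/|Rx|$. By Proposition \ref{prop}(ii), $(Q,p,u)\in\cM$, $P(p+u)=p$ and $R(p+u)=u$. So all $\Phi_j(p,u)$ vanish, by \eqref{allzero}. Since $Q\notin E_1$, we must have $v(p,u)\in\R p$. The same argument for the Moreau pair $(\cL,\cK)$ gives $v(u,p)\in\R u$. Together with \eqref{crit} for both cones, this shows that $(Q,p,u)\in\cZ$.

Since $Q\notin E_2$, only countably many pairs $(p,u)$ arise in this way. Each $x\in\cU$ lies in the plane spanned by its pair. Thus countably many planes cover a nonempty open subset of $\R^n$, which is impossible for $n\ge3$.
\end{proof}

\begin{corollary}\label{opendense}
Let $n\ge3$, and give the set of regular $C^\infty$ norms on $\R^n$ the topology of $C^\infty$ convergence on $S$. The norms without Moreau pairs form an open and dense subset. This subset contains norms, arbitrarily close to the Euclidean norm, whose squares are rational functions.
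\end{corollary}

\begin{proof}
Density follows from Theorem \ref{generic}, and the last assertion is its case $\varphi_0=|\cdot|$.

To prove openness, let $\varphi_i\to\varphi$, and let $(\cK_i,\cL_i)$ be a Moreau pair of $\varphi_i$. Apply Blaschke's selection theorem to the intersections of these cones with the Euclidean unit ball. Along a subsequence, the cones converge to closed convex cones $\cK$ and $\cL$, each of which meets $S$.

For fixed $x$, the sequence $P^{\varphi_i}_{\cK_i}x$ is bounded. Each of its cluster points $p$ lies in $\cK$ and satisfies $\varphi(x-p)\le\varphi(x-y)$ for all $y\in\cK$, because $y$ is a limit of points of $\cK_i$. Hence $P^{\varphi_i}_{\cK_i}x\to P^\varphi_\cK x$, and likewise $P^{\varphi_i}_{\cL_i}x\to P^\varphi_\cL x$. So $(\cK,\cL)$ is a Moreau pair of $\varphi$.
\end{proof}

\section{Final Remarks}

These results describe how far the conclusion of \cite{NN} can be strengthened for admissible norms on $\R^n$, $n\ge3$. The mapping $I-P^\varphi_\cK$ is a retraction for every closed convex cone. If the norm is of class $C^{2,1}$, then for some nontrivial cones it is a generalized projection. Under any weaker modulus of continuity of the Hessian, its range may be nonconvex for all cones except those of Example \ref{extriv}. For a generic regular $C^\infty$ norm, it is a metric projection onto a closed convex set with respect to that same norm only when it equals $0$ or $I$.

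Both negative results need $n\ge3$. In the plane, $J^{-1}$ is an odd homeomorphism which maps half-lines from $0$ onto half-lines from $0$, so every $\varphi$-polar is convex. Moreover, two vectors $e_1,e_2$ of the unit ball of $\varphi$ with maximal determinant satisfy $\lng Je_1,e_2\rng=\lng Je_2,e_1\rng=0$. By \eqref{crit}, $(\R e_1,\R e_2)$ is then a Moreau pair.

We have not described all the cones which occur in Moreau decompositions for a given smooth norm. We also do not know whether every admissible norm of class $C^{2,1}$ has a nontrivial Moreau decomposition in which $\psi$ is a symmetric norm.

\section{Declaration about use of AI}

The results, proofs and text of this note were produced by an AI language model.

\end{document}
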